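# How Much Restricted Strong Convexity Does k-Support-Norm Regularized Minimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully corrective Frank-Wolfe method for k-support-norm regularized minimization has a linear rate under hypotheses on its own iterates. One of them is restricted strong convexity at a level set by the densest iterate. We ask what level, fixed in advance, any first-order method needs. Let the loss be convex, $L$-smooth, and $\rho$-strongly convex along directions with $\tau\bar s$ nonzeros, where $\bar s\ge k$ is the sparsity of the minimizer and $\kappa=L/\rho>3$.

For $\tau<(\kappa+1)^2/(4\kappa)$ and large $\bar s$, we prove that the worst-case objective error after $T$ gradient queries is of order $1/T^2$, as it is with no curvature assumption. This holds for randomized methods up to $T$ of order $(\bar s/\ln\bar s)^{1/4}$, and for deterministic methods on least squares up to $T$ of order $\bar s$. Above the threshold, restarted FISTA has a linear rate independent of $\bar s$ and of the dimension. We also show that the slow phase must end when $\tau\ge2$. For fixed $\kappa$, a randomized method with unrestricted computation between queries needs only $\mathrm{poly}(\bar s)\ln(1/\epsilon)$ expected queries, in any dimension.

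## 1 Introduction

The k-support-norm $\|\cdot\|_k^{sp}$ on $\mathbb R^p$ has as its unit ball the convex hull of the $k$-sparse Euclidean unit vectors. It was introduced in [Argyriou *et al.*, 2012] for the sparse prediction model

$$\min_w F(w):=f(w)+\lambda(\|w\|_k^{sp})^2, \tag{1}$$

where $f$ is convex and $L$-smooth and $\lambda>0$. Let $\bar w$ be a minimizer and $\bar s=\|\bar w\|_0$. With no further assumption, $T$ steps of FISTA from $w_0$ give error at most $2L\|w_0-\bar w\|^2/(T+1)^2$ [Beck and Teboulle, 2009].

**Motivation** Liu *et al.* [2016] proposed the fully corrective Frank-Wolfe algorithm k-FCFW for (1) and gave a linear rate for it. They assume that $f$ is $\rho$-strongly convex at sparsity level $\bar s+\max_t\|w^{(t)}\|_0$, and that the collected atoms obey a singular value bound. Their iteration bound is proportional to the number $\bar l$ of $k$-sparse atoms in $\bar w$, which can be one even when $\bar s$ is in the thousands.

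That level depends on the run, and it can be as large as the dimension. One would like to replace it by a fixed multiple $\tau\bar s$, such as $2\bar s$, and keep a rate that does not deteriorate with $\bar s$. We determine when this is possible, allowing any first-order algorithm.

**Challenge and Contribution** Let $\kappa=L/\rho>3$ and

$$\tau_\kappa:=\frac{(\kappa+1)^2}{4\kappa}.$$

For $\bar s\ge k$ we prove three results.

1. If $\tau<\tau_\kappa$ and $\bar s$ is large, the bound of FISTA is optimal up to a factor depending on $\kappa$ and $\tau$, for a number of queries polynomial in $\bar s$ (Theorem 1). This holds even when the minimizer is unique and is a single atom.
2. If $\tau>\tau_\kappa$, there is a linear rate depending only on $\kappa$, $\tau$ and $L/\lambda$ (Theorem 2).
3. If $\tau\ge2$ and $\kappa$ is fixed, there is a dimension-free linear rate in expected queries, with a constant polynomial in $\bar s$ (Theorem 3).

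Thus for fixed $\kappa$ and $2\le\tau<\tau_\kappa$, the best dimension-free constant in front of $\ln(1/\epsilon)$ is $\bar s^{\Theta(1)}$. Above $\tau_\kappa$ it is bounded independently of $\bar s$.

The difficulty in the lower bound is that (1) is convex and the output may be dense. Hiding the support is not enough, because a dense point can be optimal too. The classical hard functions do not suffice either, because their hardness rests on rotations, which destroy sparsity. We therefore start from a classical hard function and plant a sparse minimizer in it, by a modification of its convex conjugate that is unlikely to be seen until the gradient is small.

## 2 Related Work

### 2.1 Linear Rates for Sparse Models

Under restricted curvature, gradient methods converge geometrically up to statistical precision [Agarwal *et al.*, 2012b], and homotopy methods converge geometrically for the Lasso [Xiao and Zhang, 2013]. Roulet *et al.* [2020] turn the null space property into linear rates for restart schemes. Restarts also give linear rates for relaxations of $k$-sparse generalized linear models [Liu *et al.*, 2026]. Bredies *et al.* [2024] prove asymptotic linear rates for fully corrective methods under nondegeneracy assumptions. These are all upper bounds.

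The number $\tau_\kappa$ comes from compressed sensing. With $\kappa=(1+\delta)/(1-\delta)$, the inequality $\tau>\tau_\kappa$ is the sharp restricted isometry condition $\delta<\sqrt{(\tau-1)/\tau}$ of Cai and Zhang [2014] for $\ell_1$ recovery. Zhang [2026] extends it to Lasso minimizers. Those theorems concern whether a minimizer recovers a signal, and they do not bound the cost of minimizing. Our construction borrows the two-level extremal vector of [Davies and Gribonval, 2009; Cai and Zhang, 2014]. Theorem 2 adapts this line of argument, together with restarts, to (1). The main contributions are Theorems 1 and 3.

### 2.2 Lower Bounds

The $1/T^2$ bound for unstructured smooth problems is classical [Nemirovsky, 1992]. Lower bounds for Frank-Wolfe methods [Jaggi, 2013; Grimmer and Liu, 2026] restrict access to the feasible set, whereas our algorithms know the regularizer completely. Agarwal *et al.* [2012a] treat sparse optima for Lipschitz losses with a stochastic oracle. Lin *et al.* [2026] prove a condition-number barrier for least squares, under a small-set expansion hypothesis and for algorithms whose output must be sparse. Hiding a set behind its average is the idea of the symmetry gap [Vondrák, 2013]. We know of no earlier sublinear oracle lower bound for the objective value of a convex sparse model with bounded restricted condition number.

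## 3 The Query Complexity of k-Support-Norm Regularized Minimization

We fix the model in §3.1, give the lower bound in §3.2, and give the upper bounds in §3.3.

### 3.1 Problem Description

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $P_U$ is the orthogonal projection onto $U$, and $\mathbf 1$ is the all-ones vector.

**Definition 1.** *Let $D_f(w',w)=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle$. A convex $f$ is $L$-smooth if $D_f(w',w)\le\frac L2\|w'-w\|^2$ for all $w,w'$. It is $\rho$-strongly convex at level $s$ if $D_f(w',w)\ge\frac\rho2\|w'-w\|^2$ whenever $\|w'-w\|_0\le s$.*

These are the conditions used in [Liu *et al.*, 2016]. We will use the standard consequence of convexity and smoothness

$$D_f(w',w)\ge\frac1{2L}\|\nabla f(w')-\nabla f(w)\|^2. \tag{2}$$

A *first-order method* knows all the parameters, queries $(f(w),\nabla f(w))$ at arbitrary points, and outputs an arbitrary point $\hat w$. Its rules are defined for every sequence of answers. All other computation is free, including the proximity operator of the regularizer. For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a point with $F(\hat w)-F(\bar w)\le\epsilon L\|\bar w\|^2$.

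### 3.2 Lower Bound

Fix $\kappa>3$ and $1\le\tau<\tau_\kappa$. Put $\tau'=(\tau+\tau_\kappa)/2$ and $s=\lfloor\tau'm\rfloor$, where $m$ is a large integer. Constants in this subsection depend only on $\kappa$ and $\tau$.

The first lemma places a Euclidean problem inside a face of a k-support-norm ball. For a partition of the coordinates into two blocks and integers $m_1+m_2=m$, let $Q$ be the set of $w\in[0,1]^p$ with block sums $m_1$ and $m_2$.

**Lemma 1.** *There are constants $a>\kappa^{-1/2}$ and $\gamma>0$ with the following property. For all large $m$ there exist $p=O(m)$, a polytope $Q$ as above, a point $u\in Q$, a radius $R=\Omega(\sqrt m)$, and subspaces $W\subset V\subset\mathbf 1^\perp$ with $\dim W\ge m$, such that:*

*(i) For each $x\in W$ with $\|x\|\le R$, some $w^\circ\in Q\cap(u+V)$ has $P_W(w^\circ-u)=x$.*

*(ii) If $\bar w\in Q$ has at most $\gamma m$ fractional entries and $\|e\|\le\sqrt{\gamma m}$, then every $s$-sparse $\Delta$ satisfies*
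$$\operatorname{dist}\big(\Delta,\;V+\mathbb R(\bar w-u-e)\big)\ge a\|\Delta\|.$$

*(iii) Such a $\bar w$ is the only nonnegative point of $\bar w+V$.*

The proof is in Appendix A.1. Put $\ell=2L/(1+a\sqrt\kappa)<L$. Given a convex $\ell$-smooth $h:W\to\mathbb R$ with a minimizer of norm at most $R$, define

$$\psi(w)=h\big(P_W(w-u)\big)+\frac\ell2\operatorname{dist}(w-u,V)^2. \tag{3}$$

The two terms act on orthogonal subspaces, so $\psi$ is $\ell$-smooth. Its minimizers lie in $u+V$. By (i), one of them, which we call $w^\circ$, lies in $Q$. The second lemma replaces $w^\circ$ by a sparse point.

**Lemma 2.** *There is a constant $C$ such that, for large $m$ and every such $h$, there are a random $\bar w\in Q\cap\{0,1\}^p$ and a function $\phi$ determined by $h$ and $\bar w$ with the following properties.*

*(i) $\phi$ is convex, $L$-smooth, and $\rho$-strongly convex at level $s$.*

*(ii) $\bar w\in\arg\min\phi\subset\bar w+V$ and $\min\phi\le\min\psi$.*

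*(iii) At each fixed $w$ with $\|\nabla\psi(w)\|\ge CL\sqrt{\ln m}$, the functions $\phi$ and $\psi$ have the same value and gradient with probability at least $1-1/m$.*

The proof is in Appendix A.2. We can now state the main result.

**Theorem 1.** *Let $\kappa=L/\rho>3$ and $1\le\tau<\tau_\kappa$. There are $c>0$ and $m_0$, depending only on $\kappa$ and $\tau$, such that the following holds for all $m\ge m_0$, $1\le k\le m$ and $\lambda>0$, in a dimension $p\le m/c$. Call $f$ admissible if it is convex and $L$-smooth, (1) has a unique minimizer $\bar w$, and $f$ is $\rho$-strongly convex at level $\tau\bar s$.*

*(a) For every randomized first-order method making $1\le T\le c(m/\ln m)^{1/4}$ queries, there is an admissible $f$ with $\bar s=m$ such that, with probability at least $1/2$,*
$$F(\hat w)-F(\bar w)\ge\frac{cL\|\bar w\|^2}{T^2}. \tag{4}$$

*(b) For every deterministic first-order method making $1\le T\le cm$ queries, (4) holds for an admissible loss $f(w)=\frac12\|Xw-y\|^2+\mathrm{const}$ with $m\le\bar s\le m+T+3$.*

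The proof is in Appendix A.3.

**Remark 1.** Take $k=m$ in part (a). Then $\bar l=1$, and the construction gives $F(0)-F(\bar w)\le(L/2+\lambda)\|\bar w\|^2$. So below the threshold, no method has a linear rate in gradient evaluations that depends only on $\kappa$, $\tau$, $L/\lambda$ and $\bar l$.

Part (b) applies to k-FCFW with a fixed tie-breaking rule, even if its corrective steps are exact and free. On a quadratic, the answers at $0$ and at $t$ atoms determine $f$ and $\nabla f$ on their affine hull, so $t$ iterations cost $t+1$ queries.

**Remark 2.** The restriction $k\le m$ is needed. If $\bar s<k$, changing one coordinate of $\bar w$ leaves it $k$-sparse, and on such vectors $\|\cdot\|_k^{sp}=\|\cdot\|$. Hence $\nabla f(\bar w)=-2\lambda\bar w$. Since $\|\cdot\|_k^{sp}\ge\|\cdot\|$, we get $F(w)-F(\bar w)\ge\lambda\|w-\bar w\|^2$. Restarted FISTA then converges linearly without any restricted strong convexity.

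### 3.3 Upper Bounds

The next result shows that the threshold in Theorem 1 is exact.

**Theorem 2.** *Let $f$ be convex, $L$-smooth, and $\rho$-strongly convex at an integer level $s>\tau_\kappa m$, where $\kappa=L/\rho>3$ and $m\ge\max\{\bar s,1\}$ is an integer. Define $\kappa'>\kappa$ by $\tau_{\kappa'}=s/m$, and let $\vartheta=\sqrt{(\kappa-1)/(\kappa'-1)}$. Then for all $w$,*
$$F(w)-F(\bar w)\ge\mu\|w-\bar w\|^2,\qquad \mu=\frac{2(1-\vartheta)^2}{3}\Big(\frac2\rho+\frac k{\lambda m}\Big)^{-1}.$$
*Restarted FISTA finds an $\epsilon$-solution with $O\big((1-\vartheta)^{-1}\sqrt{\kappa+Lk/(\lambda m)}\,\ln(1/\epsilon)\big)$ queries.*

The proof is in Appendix A.4. Theorem 1 restricts $T$ to be polynomial in $m$. For $\tau\ge2$ some such restriction is necessary, however large the dimension.

**Theorem 3.** *Let $f$ be convex, $L$-smooth, and $\rho$-strongly convex at level $2m$, where $\kappa=L/\rho>3$ and $m\ge\max\{\bar s,1\}$ is an integer. A randomized first-order method finds an $\epsilon$-solution with an expected number of queries at most*
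$$(m\kappa)^{O(\kappa^6)}\ln(1/\epsilon),$$
*uniformly in $p$, $k$ and $\lambda$.*

The proof is in Appendix A.5.

**Remark 3.** Theorem 3 uses no growth condition. The minimizer of a slightly smoothed problem may be far from $\bar w$, but their difference is almost annihilated by an averaged Hessian. This yields linear measurements of $\bar w$. The method decodes them by enumerating supports, so the theorem bounds queries and not running time.

## 4 Conclusion

For $\kappa>3$ and $\bar s\ge k$, a linear rate for (1) that is independent of the sparsity exists above the level $\tau_\kappa\bar s$ and fails at every smaller multiple of $\bar s$. Between $2\bar s$ and this level, a dimension-free linear rate in queries survives, but for fixed $\kappa$ its constant grows polynomially with $\bar s$. The exponent lies between $1/4$ and $O(\kappa^6)$, and we have not determined it. The boundary case $\tau=\tau_\kappa$ is also open. In our hard instances all entries of $\nabla f(\bar w)$ are equal, so faster rates under a strict complementarity margin are not excluded.

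## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Let $d_s(x)$ be the distance from $x$ to the $s$-sparse vectors. Call a subspace $U$ *$a$-spread* if $d_s(x)\ge a\|x\|$ on $U$. Equivalently, $\operatorname{dist}(\Delta,U)\ge a\|\Delta\|$ for all $s$-sparse $\Delta$, since both statements bound the same angle.

*The subspaces.* Let $q=\lceil s/c_0\rceil$ for a small absolute constant $c_0$. Split $\mathbb R^{4q}$ uniformly at random into orthogonal subspaces $E_1,E_2,E_3$ of dimensions $q,q,2q$.

For a fixed unit vector $y$ and a uniformly random subspace $E$, concentration on the sphere gives $\|P_Ey\|\le\sqrt{\dim E/(4q)}+0.01$, except with probability $2e^{-\Omega(q)}$. The $s$-sparse unit vectors have a $0.01$-net of size $(O(q/s))^s$. For small $c_0$ and large $m$, a union bound therefore gives a splitting with

$$\|P_{E_1+E_2}y\|^2\le0.6,\qquad\|P_{E_2+E_3}y\|\le0.9$$

for all $s$-sparse unit vectors $y$.

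We use Theorem 3.5 of [Lyubarskii and Vershynin, 2010] on Kashin representations: if $\|P_Ey\|\le\eta\|y\|$ for all $s$-sparse $y$, with $\eta<1$, then every $x\in E$ equals $P_Ex'$ for some $x'$ with $\|x'\|_\infty\le\|x\|/((1-\eta)\sqrt s)$. Apply it to $E=E_2+E_3$. Each $x\in E_2$ then has an $x'\in x+E_1$ with $\|x'\|_\infty\le10\|x\|/\sqrt s$.

Put $\alpha=2/(\kappa+1)<1/2$ and $N=\lceil m/\alpha\rceil$. The first block has $N$ coordinates and the second has $8q$. Embed $\mathbb R^{4q}$ in the second block by $x\mapsto(x,-x)/\sqrt2$. Let $W$ and $V$ be the images of $E_2$ and $E_1+E_2$. The embedding is an isometry into $\mathbf 1^\perp$, and it does not increase the norm of the $s$ largest entries. So $V$ is $\sqrt{0.4}$-spread.

*Part (i).* Let $m_2=\lfloor\gamma m\rfloor$ and $m_1=m-m_2$, with $\gamma<0.05$ fixed below. Let $u$ equal $m_1/N$ on the first block and $\nu=m_2/(8q)\le1/2$ on the second. Take $R=\nu\sqrt s/10=\Omega(\sqrt m)$. If $\|x\|\le R$, the image of $x'$ has entries of magnitude at most $\nu$ and sum zero. Adding it to $u$ gives $w^\circ$.

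*Part (ii).* Choose a set $S$ of $m$ coordinates in the first block that contains all the ones of $\bar w$ in that block. Let $v_0$ equal $\mathbf 1_S-\alpha\mathbf 1$ on the first block and zero on the second. Since $m\le s\le N$,

$$m(1-\alpha)\le\|v_0\|^2\le m(1-\alpha)+1,\qquad d_s(v_0)^2=(N-s)\alpha^2\ge m\alpha(1-\tau'\alpha).$$

The ratio $\alpha(1-\tau'\alpha)/(1-\alpha)$ decreases in $\tau'$ and equals $1/\kappa$ at $\tau'=\tau_\kappa$. So there is a constant $a_0$ with $1/\kappa<a_0^2\le0.4$ such that $d_s(v_0)\ge a_0\|v_0\|$ for large $m$. For vectors with disjoint supports, $d_s(x+y)^2\ge d_s(x)^2+d_s(y)^2$. Hence $V+\mathbb Rv_0$ is $a_0$-spread.

Let $v_1=\bar w-u-e$. In the first block $\bar w$ has at least $m-2\gamma m$ ones, so there it is within $\sqrt{3\gamma m}$ of $\mathbf 1_S$. In the same block, $u$ is within $(\gamma m+1)/\sqrt m$ of $\alpha\mathbf 1$. In the second block, $\bar w-u$ has norm at most $\sqrt{\gamma m}$. For large $m$ this gives

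$$\|v_1-v_0\|\le5\sqrt{\gamma m}\le8\sqrt\gamma\,\|v_0\|.$$

As $v_0\perp V$, replacing $x+\theta v_0$ by $x+\theta v_1$, where $x\in V$, moves it by at most $8\sqrt\gamma$ times its norm. Since $d_s$ is 1-Lipschitz, $V+\mathbb Rv_1$ is $a$-spread with $a=(a_0-8\sqrt\gamma)/(1+8\sqrt\gamma)$. Fix $\gamma$ so small that $a>\kappa^{-1/2}$.

*Part (iii).* Suppose $x\in V$ and $\bar w+x\ge0$. Then $x$ has sum zero and at most $2\gamma m$ negative entries, so $\|x\|_1\le2\sqrt{2\gamma m}\,\|x\|$. Thus
$$0.4\|x\|^2\le d_s(x)^2\le\|x\|_1^2/s\le8\gamma\|x\|^2,$$
which forces $x=0$. □

### A.2 Proof of Lemma 2

*Proof.* *Rounding.* We obtain $\bar w$ from $w^\circ$ by randomized pipage rounding [Srinivasan, 2001; Harvey and Olver, 2014], whose analysis we recall. While there is a fractional entry, its block contains another one. Move these two by opposite amounts until one becomes integral, choosing the direction at random so that the move has mean zero.

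If all entries of $y$ have the same sign, then $\prod_i(1+w_i(e^{y_i}-1))$ is concave along each move. Put $v=\bar w-w^\circ$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\langle y,v\rangle}\le e^{\|y\|^2/8}$. Splitting a general $y$ by sign and using Cauchy-Schwarz gives $\mathbb Ee^{\langle y,v\rangle}\le e^{\|y\|^2/4}$. With $\zeta=\sqrt{\ln m}$, every fixed $g$ therefore satisfies

$$\mathbb P\big(\langle g,v\rangle>\zeta\|g\|\big)\le1/m. \tag{5}$$

*The function.* Let $b=1/\ell-1/L>0$, $\beta=\sqrt{\gamma m}$, $G=4\zeta/b$ and $\eta=\zeta G$. Define the Huber function

$$\omega(g)=\max_{\|e\|\le\beta}\Big\{\langle g,e\rangle-\frac{\|e\|^2}{2b}\Big\}.$$

It is convex, and $\omega(g)\ge\frac12\|g\|\min\{b\|g\|,\beta\}$. Its gradient is $b$-Lipschitz, has norm at most $\beta$, and vanishes at $0$. Writing $*$ for the convex conjugate, set

$$\Phi(g)=\big(\psi^*(g)-\omega(g)\big)+\max\{\omega(g),\langle g,v\rangle+\eta\},\qquad\phi=\Phi^*.$$

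Since $\psi^*$ is $1/\ell$-strongly convex, the first summand is $1/L$-strongly convex. The second is finite and convex. So $\phi$ is convex and $L$-smooth, and $g=\nabla\phi(w)$ if and only if $w\in\partial\Phi(g)$. The sum rule gives

$$\partial\Phi(g)=\partial\psi^*(g)+\Theta(g)\,(v-\nabla\omega(g)), \tag{6}$$

where $\Theta(g)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $\langle g,v\rangle+\eta-\omega(g)$ is negative, zero or positive.

*Part (i).* Let $\Delta=w-w'$ be $s$-sparse, with $g=\nabla\phi(w)$ and $g'=\nabla\phi(w')$. By (6), there are $\theta,\theta'\in[0,1]$ and points $\xi,\xi'$ with $\nabla\psi(\xi)=g$ and $\nabla\psi(\xi')=g'$ such that

$$\Delta=(\xi-\xi')+(\theta-\theta')(v-\nabla\omega(g))+\theta'(\nabla\omega(g')-\nabla\omega(g)).$$

By (3), $P_{V^\perp}(\xi-\xi')=P_{V^\perp}(g-g')/\ell$. Also $v\in\bar w-u+V$. Lemma 1(ii) with $e=\nabla\omega(g)$ now gives

$$a\|\Delta\|\le(1/\ell+b)\|g-g'\|=\frac{a\sqrt\kappa}{L}\|g-g'\|.$$

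By (2), $D_\phi(w',w)\ge\frac{L}{2\kappa}\|\Delta\|^2=\frac\rho2\|\Delta\|^2$.

*Part (ii).* Since $\eta>0$, we have $\arg\min\phi=\partial\Phi(0)=\arg\min\psi+v$. This set contains $\bar w$ and lies in $\bar w+V$. Also $\min\phi=-\Phi(0)=\min\psi-\eta$.

*Part (iii).* Let $g=\nabla\psi(w)$ have norm at least $G$, which is a constant times $L\sqrt{\ln m}$. For large $m$ we have $\beta\ge4\zeta$, so $\omega(g)\ge2\zeta\|g\|\ge\zeta\|g\|+\eta$. Outside the event in (5), it follows that $0\in\Theta(g)$ and $\Phi(g)=\psi^*(g)$. Then $w\in\partial\Phi(g)$. Hence $\nabla\phi(w)=g$ and $\phi(w)=\langle g,w\rangle-\Phi(g)=\psi(w)$. □

### A.3 Proof of Theorem 1

We need a hard function whose gradient stays large at every query. The next lemma uses the local smoothing of [Guzmán and Nemirovski, 2015] and random directions as in [Woodworth and Srebro, 2016].

**Lemma 3.** *Let $M\ge2$ and $q=\dim W\ge C_0M^3\ln M$, where $C_0$ is a large absolute constant. There is a random convex $\ell$-smooth $h$ on $W$, with a minimizer of norm at most $R$, with the following property. For every deterministic method, with probability at least $3/4$, all of its first $M$ queries $x$ satisfy*
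$$h(x)-\min h\ge\frac{\ell R^2}{512M^2},\qquad\|\nabla h(x)\|\ge\frac{\ell R}{1536M^2}.$$

*Proof.* Let $z_1,\dots,z_M$ be independent uniform unit vectors, and put $\delta=1/(4M^{3/2})$ and $r=\delta/4$. Define

$$h_0(x)=\max\Big\{0,\ \|x\|-2,\ \max_{j\le M}\big(\langle z_j,x\rangle+(2M-j)\delta\big)\Big\},$$

and let $h_1(x)=\min_y\{h_0(y)+\|x-y\|^2/(2r)\}$. The function $h_1$ is convex, nonnegative and $1/r$-smooth. As $h_0$ is 1-Lipschitz, $h_0-r/2\le h_1\le h_0$. For the same reason, the value and gradient of $h_1$ at $x$ depend only on $h_0$ within distance $r$ of $x$.

Consider a simulated run in which query $x_t$ is answered with the terms $j>t$ omitted. Then $x_t$ is independent of $z_t,\dots,z_M$. By the spherical cap bound, except with probability $2M^2e^{-q\delta^2/512}\le1/4$,

$$|\langle z_i,z_j\rangle|\le\frac\delta{16}\quad(i\ne j),\qquad|\langle z_j,x_t\rangle|\le\frac\delta{16}\|x_t\|\quad(j\ge t).$$

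Assume these bounds. Within distance $r$ of $x_t$, each omitted term is at most the $t$-th term if $\|x_t\|\le4$, and at most the norm term otherwise. So the simulated run is the true run on $h_1$.

The point $x^*=-M^{-1/2}\sum_jz_j$ has norm at most $2$, and $h_1(x^*)=h_0(x^*)=0$. We have $h_1(x_t)\ge M\delta/2$ if $\|x_t\|\le4$, and $h_1(x_t)\ge\|x_t\|-3$ otherwise. In both cases $h_1(x_t)\ge M\delta/2$, and convexity gives
$$\|\nabla h_1(x_t)\|\ge\frac{h_1(x_t)}{\|x_t\|+2}\ge\frac{M\delta}{12}.$$

Take $h(x)=\ell r(R/2)^2h_1(2x/R)$, or $h=0$ if the bounds on $\langle z_i,z_j\rangle$ fail. Rescaling gives the claim. □

*Proof of Theorem 1.* *Passing to the regularized problem.* Define

$$\Lambda(w)=\frac\lambda k\big(m^2-2m\langle\mathbf 1,w\rangle\big).$$

Since $\|w\|_k^{sp}\ge\|w\|_1/\sqrt k$,

$$\Lambda(w)+\lambda(\|w\|_k^{sp})^2\ge\frac\lambda k\Big((\|w\|_1-m)^2+2m(\|w\|_1-\langle\mathbf 1,w\rangle)\Big)\ge0.$$

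The left side can vanish only if $w\ge0$. It does vanish on $Q$: for $w\in Q$, the vector $kw/m$ is a convex combination of indicators of $k$-sets, so $\|w\|_k^{sp}\le m/\sqrt k$.

Suppose that $\bar w\in\arg\min\phi\subset\bar w+V$, with $\bar w$ as in Lemma 1(ii), and take $f=\phi+\Lambda$. By Lemma 1(iii), $\bar w$ is the unique minimizer of $F$. Moreover

$$F(w)-F(\bar w)\ge\phi(w)-\min\phi. \tag{7}$$

Running a method on the loss $\psi+\Lambda$ defines a method for $h$, with queries $P_W(w-u)$. At corresponding points, $\psi-\min\psi\ge h-\min h$ and $\|\nabla\psi\|\ge\|\nabla h\|$. We count the output as query number $M=T+1$. For small $c$ and large $m$, we have $T+3\le\gamma m$ and $\tau(m+T+3)\le s$. Also $\|\bar w\|^2\le m=O(R^2)$ for $\bar w\in Q$.

*Part (a).* Draw $h$ by Lemma 3, and then $\bar w$ and $\phi$ by Lemma 2. For small $c$ and large $m$, the bound on $T$ ensures both $\dim W\ge C_0M^3\ln M$ and $\ell R/(1536M^2)\ge CL\sqrt{\ln m}$.

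Given $h$ and the random bits of the method, its run on $\psi+\Lambda$ does not depend on $\bar w$. So with probability at least $3/4-M/m\ge1/2$, the bounds of Lemma 3 hold and $\phi$ agrees with $\psi$ to first order at all $M$ points. The run on $f$ is then identical, and (7) gives (4). By averaging, some fixed pair $(h,\bar w)$ has this property with probability at least $1/2$ over the random bits.

*Part (b).* We use the following theorem [Nemirovsky, 1992]. There is an absolute $c_1>0$ such that, for every deterministic method making $M\le c_1q$ queries in dimension $q$, some convex $\ell$-smooth quadratic with a minimizer of norm at most $R$ has error at least $c_1\ell R^2/M^2$ at the output.

When $h$ is quadratic, the answers at the queries $w_1,\dots,w_M$ determine $\psi$ on their affine hull $\mathcal A$. Apply the theorem to the method that makes these queries and then minimizes $\psi$ over $\mathcal A$. We obtain a quadratic $h$ with

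$$\psi-\min\psi\ge c_1\ell R^2/M^2\quad\text{on }\mathcal A. \tag{8}$$

Let $g_t=\nabla\psi(w_t)$, and choose a vertex $\bar w$ of the nonempty polytope
$$\{w\in Q:\langle g_t,w-w^\circ\rangle=0\text{ for }t\le M\}.$$
There are $M+2$ equality constraints, so $\bar w$ has at most $T+3$ fractional entries. Hence $m\le\bar s\le m+T+3$. Put $v=\bar w-w^\circ$ and $Y=\operatorname{span}\{w_t-\bar w:t\le M\}$, and define

$$\phi_1(w)=\min_{\theta\in\mathbb R}\psi(w-\theta v),\qquad\phi(w)=\phi_1(w)+\frac{L-\ell}2\operatorname{dist}(w-\bar w,Y)^2.$$

Both are convex quadratics, minimized at $\bar w$ with value $\min\psi$. The Hessians $H_0$ of $\psi$ and $H_1$ of $\phi_1$ satisfy $H_1\preceq H_0$, so $\phi$ is $L$-smooth. For $s$-sparse $\Delta$, Lemma 1(ii) gives

$$\Delta^\top H_1\Delta\ge\ell\operatorname{dist}(\Delta,V+\mathbb Rv)^2\ge\ell a^2\|\Delta\|^2\ge\rho\|\Delta\|^2,$$

where the last step uses $a\sqrt\kappa>1$.

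Since $\langle g_t,v\rangle=0$, the choice $\theta=0$ is optimal at $w_t$. As $\phi_1\le\psi$ everywhere, the two functions have the same value and gradient at $w_t$. So does $\phi$, because $w_t-\bar w\in Y$. The run on $f=\phi+\Lambda$ is therefore the run on $\psi+\Lambda$.

It remains to show that the kernel of $\nabla^2\phi$ lies in $V$. A vector in this kernel has the form $x=\sum_t\sigma_t(w_t-\bar w)$ with $0=H_1x=\sum_t\sigma_tg_t$. If $\sum_t\sigma_t\ne0$, then $\nabla\psi$ vanishes at a point of $\mathcal A$, contradicting (8). So $\sum_t\sigma_t=0$. Then $H_0x=\sum_t\sigma_tg_t=0$, and $x\in V$ by (3).

Hence $\arg\min\phi\subset\bar w+V$, and (7) and (8) give (4). Finally, $\mathbf 1$ is orthogonal to the kernel, so the convex quadratic $f$ is bounded below. It is therefore a least squares loss up to a constant. □

### A.4 Proof of Theorem 2

*Proof.* Let $\Delta=w-\bar w$, $D=D_f(w,\bar w)$ and $e=\max\{\|w\|_1-\|\bar w\|_1,0\}$.

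*The regularizer.* The dual norm $\|y\|_*$ of the k-support-norm is the Euclidean norm of the $k$ entries of $y$ of largest magnitude. Put $y=-\nabla f(\bar w)/(2\lambda)$. Optimality says that $\bar w$ is a subgradient of $\frac12\|\cdot\|_*^2$ at $y$. So $\bar w$ is a convex combination of top-$k$ truncations of $y$, and $\langle y,\bar w\rangle=\|y\|_*^2=(\|\bar w\|_k^{sp})^2$. These truncations have compatible signs and equal $\ell_1$ norms, so each has $\ell_1$ norm $\|\bar w\|_1$.

With $y'=y+(e/k)\operatorname{sign}(w)$, it follows that $\|y'\|_*^2\le\|y\|_*^2+2e\|\bar w\|_1/k+e^2/k$. Therefore

$$(\|w\|_k^{sp})^2\ge2\langle y',w\rangle-\|y'\|_*^2\ge(\|\bar w\|_k^{sp})^2+2\langle y,\Delta\rangle+e^2/k,$$

and so

$$F(w)-F(\bar w)\ge D+\lambda e^2/k. \tag{9}$$

*The loss.* Assume $\Delta\ne0$. Let $A$ be the norm of the $s$ largest entries of $\Delta$, and $B$ the norm of the rest. By (2), the function $x\mapsto\sqrt{2D_f(\bar w+x,\bar w)}$ is $\sqrt L$-Lipschitz. Compare its value at $\Delta$ with its value at the top-$s$ truncation of $\Delta$, rescaled to norm $A+B/\sqrt{\kappa-1}$. These points are at distance $B\sqrt{\kappa/(\kappa-1)}$, so

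$$\sqrt{2D/\rho}\ge A-\sqrt{\kappa-1}\,B. \tag{10}$$

*The tail.* Let $P$ be the norm of the $m$ largest entries of $\Delta$, let $d$ be its $s$-th largest magnitude (zero if $s>p$), and put $P'=P+e/\sqrt m$. The $\ell_1$ norm of $\Delta$ off the support of $\bar w$ exceeds its $\ell_1$ norm on the support by at most $e$. So the entries after the $m$ largest have $\ell_1$ norm at most $\sqrt mP'$, and $B^2\le d(\sqrt mP'-(s-m)d)$. Using $(s-m)/m=(\kappa'-1)^2/(4\kappa')$ and maximizing over $d$,

$$(\kappa'-1)B^2-(s-m)d^2\le(\kappa'-1)\sqrt mP'd-\kappa'(s-m)d^2\le P'^2.$$

Put $A'=A+e/\sqrt m$. Since $A^2\ge P^2+(s-m)d^2$, we get $\sqrt{\kappa'-1}\,B\le A'$. Hence $\|\Delta\|^2\le\frac32A'^2$, and (10) gives $(1-\vartheta)A'\le\sqrt{2D/\rho}+e/\sqrt m$. Cauchy-Schwarz and (9) now give the growth bound.

Start FISTA at $0$ and restart it every $\lceil2\sqrt{L/\mu}\rceil$ steps. The first run has error at most $L\|\bar w\|^2/2$. By the growth bound, each later run halves the error. □

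### A.5 Proof of Theorem 3

Write $\mathcal R=\lambda(\|\cdot\|_k^{sp})^2$. Only its convexity is used. The next lemma produces linear measurements of $\bar w$, using the spherical averaging identity of [Flaxman *et al.*, 2005].

**Lemma 4.** *Assume the hypotheses of Theorem 3. Suppose we are given $x_0$, a positive $R\ge\|x_0-\bar w\|$, a set $I$ of $n\ge1$ coordinates, and $0<\delta\le1/\kappa$. With $(n/\delta)^{O(1)}$ queries one can compute $A\in\mathbb R^{I\times p}$ and $y\in\mathbb R^I$ such that, with probability at least $1-\delta^3$,*
$$\|A\|\le2L,\qquad\|A\bar w-y\|\le\delta LR,\qquad\|A\Delta\|\ge\frac\rho2\|\Delta\|$$
*for all $2m$-sparse $\Delta$ supported on $I$.*

*Proof.* Let $z$ be uniform on the unit sphere of $\mathbb R^I\subset\mathbb R^p$. Put $\eta=\delta R/(6n)$, $\sigma=L\eta^2/R^2$ and $f_\eta(w)=\mathbb Ef(w+\eta z)$. Let $u$ minimize $f_\eta+\mathcal R+\frac\sigma2\|\cdot-x_0\|^2$, and let

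$$A_0=\frac n\eta\,\mathbb E\big[z\,\nabla f(u+\eta z)^\top\big].$$

By the divergence theorem, $A_0^\top$ is the average Jacobian of the Lipschitz map $x\mapsto\nabla f(u+x)$ over the ball of radius $\eta$ in $\mathbb R^I$. Hence $\|A_0\|\le L$, and $\langle\Delta,A_0\Delta\rangle\ge\rho\|\Delta\|^2$ for $2m$-sparse $\Delta$ supported on $I$.

Let $g=\nabla f(u+\eta z)-\nabla f(\bar w)$ and $\chi=\langle g,u+\eta z-\bar w\rangle$. By (2), $\chi\ge\|g\|^2/L\ge0$. The optimality of $u$ and $\bar w$ and the monotonicity of $\partial\mathcal R$ give
$$\langle\mathbb Eg,u-\bar w\rangle\le-\sigma\langle u-x_0,u-\bar w\rangle.$$
Also $\mathbb E\langle g,z\rangle\le L\eta$, since $\mathbb Ez=0$. With $d=\|u-\bar w\|/R$ we obtain

$$0\le\mathbb E\chi\le L\eta^2(1+d-d^2).$$

So $d\le2$ and $\mathbb E\chi\le\frac54L\eta^2$. As $A_0(u-\bar w)=\frac n\eta\mathbb E[z(\chi-\eta\langle g,z\rangle)]$,

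$$\|A_0(u-\bar w)\|\le\frac n\eta\mathbb E\chi+n\sqrt{L\,\mathbb E\chi}\le3nL\eta=\delta LR/2.$$

It now suffices to find $\hat u$ and $A$ with $\|\hat u-u\|\le\delta R/8$ and $\|A-A_0\|\le\delta L/8$, and to set $y=A\hat u$.

The proximal gradient map for $u$, with smooth part $f_\eta$ and step $1/L$, contracts by $(1+\sigma/L)^{-1}$. Run it from $x_0$ for $M$ steps, estimating each gradient from $M$ fresh samples. Each estimate has mean error at most $L\eta/\sqrt M$, so

$$\mathbb E\|\hat u-u\|\le3R(1+\sigma/L)^{-M}+\frac{L\eta}{\sigma\sqrt M}.$$

Let $A$ be the average of $M$ fresh samples of $\frac n\eta z(\nabla f(\hat u+\eta z)-\nabla f(\hat u))^\top$. Each sample has Frobenius norm at most $nL$, so
$$\mathbb E\|A-A_0\|\le\frac{nL}{\sqrt M}+\frac{nL}\eta\,\mathbb E\|\hat u-u\|.$$
Since $L/\sigma=(6n/\delta)^2$, Markov's inequality finishes the proof with $M=(n/\delta)^{O(1)}$. □

*Proof of Theorem 3.* Let $x^+=\operatorname{prox}_{\mathcal R/L}(x-\nabla f(x)/L)$, so that $\bar w^+=\bar w$. For $m$-sparse $x$, nonexpansiveness, (2) and restricted strong convexity give

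$$\|x^+-\bar w\|^2\le\|x-\bar w\|^2-\tfrac1L\langle\nabla f(x)-\nabla f(\bar w),x-\bar w\rangle\le(1-1/\kappa)\|x-\bar w\|^2.$$

Consequently

$$\|x^+-\bar w\|\le\Big(1-\frac1{2\kappa}\Big)\|x-\bar w\|,\qquad\frac{\|x-\bar w\|}{2\kappa}\le\|x-x^+\|\le2\|x-\bar w\|. \tag{11}$$

*One phase.* We are given an $m$-sparse $x_0$ with residual $r=\|x_0-x_0^+\|$. If $r=0$, then $x_0=\bar w$ and we stop. Otherwise we seek an $m$-sparse point with residual at most $r/2$.

Put $R=2\kappa r\ge\|x_0-\bar w\|$ and $\delta=1/(288\kappa^3)$. Start with a nonempty set $I$ of at most $m$ coordinates that contains the support of $x_0$. Perform $J=\lceil\delta^{-2}\rceil$ rounds of the following steps.

1. Obtain $(A,y)$ from Lemma 4.
2. Let $x$ minimize $\|Ax-y\|$ over the $m$-sparse vectors supported on $I$, and compute $x^+$.
3. Put $K=\lceil16m|I|/\delta^2\rceil$. Form $I'$ by adding to $I$ the indices of the $K$ longest columns of $A$ and of the $K$ largest entries of $|x-x^+|$, or all indices if $K\ge p$. Continue with $I'$.

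Each round multiplies $|I|$ by at most $35m/\delta^2$. So a phase makes $(m\kappa)^{O(\kappa^6)}$ queries. With probability at least $1-J\delta^3\ge1/2$, every call to Lemma 4 succeeds. Assume that this happens.

The part of $\bar w$ outside the initial set has norm at most $R$, and the sets $I'\setminus I$ are disjoint. So in some round $\|\bar w_{I'\setminus I}\|\le\delta R$. Consider that round, and let $w''$ be the part of $\bar w$ outside $I'$.

Since $\|A\|_F\le2L\sqrt{|I|}$, the columns outside $I'$ have norm at most $\delta L/\sqrt m$. Also $\|w''\|_1\le\sqrt mR$. Hence

$$\|A\bar w_I-y\|\le\|A\bar w-y\|+\|A\bar w_{I'\setminus I}\|+\|Aw''\|\le4\delta LR.$$

The choice of $x$ gives $\|A(x-\bar w_I)\|\le8\delta LR$, and so $\|x-\bar w_I\|\le16\kappa\delta R$.

In particular $\|x-\bar w\|\le2R$ and $\|x-x^+\|\le4R$. By step 3, the entries of $x^+$ outside $I'$ have magnitude at most $\delta R/\sqrt m$. As $w''$ is $m$-sparse, $\|w''\|\le\|x^+-\bar w\|+\delta R$. Therefore

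$$\|x-\bar w\|\le16\kappa\delta R+\delta R+\|w''\|\le18\kappa\delta R+\|x^+-\bar w\|.$$

By (11), $\|x-\bar w\|\le36\kappa^2\delta R$ and $\|x-x^+\|\le144\kappa^3\delta r=r/2$.

*Repeating phases.* The residual is observed, so we can repeat a phase until it succeeds. This takes at most two attempts on average. Starting from $0$, after $i$ successes (11) gives $\|x-\bar w\|\le4\kappa2^{-i}\|\bar w\|$. The standard proximal gradient inequality gives $F(x^+)-F(\bar w)\le\frac L2\|x-\bar w\|^2$. So $x^+$ is an $\epsilon$-solution after $O(\ln(\kappa/\epsilon))$ successes. □
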